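# PENALIZED LIKELIHOOD SURVIVAL ESTIMATION UNDER DELAYED ENTRY: RATES AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under delayed entry few subjects are at risk at early ages, yet every survival probability depends on the hazard at those ages. We study the survival estimate obtained by integrating the penalized likelihood hazard estimate of Gu (1996), or its computable version with knots at the failures, using a smoothing parameter of order $1/n$. The true log hazard is assumed to lie in the model space. Under an entropy condition on that space, a linear approximation is established for every pattern of entry and censoring that identifies the hazard. When the at-risk probability grows linearly from zero, splines with a penalty of order $m\ge2$ give an asymptotic variance proportional to $\log n/\{(2m+1)n\}$, and the constant is locally asymptotically minimax. The product-limit estimate has $\log n/(2n)$ in its place, so the cubic spline is $5/2$ times as efficient. For an analytic model the optimal factor is $2\log\log n/n$. For tensor-product cubic splines with one continuous covariate and a design density of order $t^\gamma$, delayed entry leaves the minimax rate unchanged exactly when $\gamma<8/3$.

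**Key words and phrases:** Covariate, left-truncation, local asymptotic minimax, product-limit estimate, smoothing spline, survival function.

## 1. Introduction

Prevalent cohort studies and field reliability studies recruit subjects who have already survived for some time. Subject $i$ has a covariate $U_i$, enters at age $Z_i$, and is followed until $X_i=\min(T_i,C_i)$, the earlier of failure and censoring. The data are $(Z_i,X_i,\delta_i,U_i)$, $i=1,\dots,n$, with $\delta_i=I_{[T_i\le C_i]}$. Writing the hazard as $e^{\eta_0(t,u)}$, we wish to estimate the probability $S(\eta_0)$ of surviving to age $t_0$ with covariate $u_0$, where
$$S(\eta)=\exp\Big\{-\int_0^{t_0}e^{\eta(t,u_0)}dt\Big\}.$$

Without a covariate, the standard tool is the product-limit estimate (Lynden-Bell (1971), Tsai, Jewell and Wang (1987)). Its usual asymptotic variance is
$$\frac{S(\eta_0)^2}{n}\int_0^{t_0}\frac{e^{\eta_0(t)}}{\mathrm{Prob}(Z<t\le X)}\,dt. \tag{1.1}$$
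For truncated data, Woodroofe (1985) proved root-$n$ normality when the integral is finite and showed that it can fail otherwise; see also Keiding and Gill (1990) and Stute and Wang (2008). The integral diverges in a very ordinary situation, in which the hazard and the density of the entry age have positive limits at zero. Lai and Ying (1991) modified the estimate to cope with small risk sets, and Jiang, Ye and Zhao (2020) advocated B-spline likelihood estimates on grounds of efficiency.

Gu (1996) formulated penalized likelihood hazard estimation for left-truncated data with a covariate. His losses are weighted by the at-risk probability, so they discount the very ages at which (1.1) diverges. Linear approximations of penalized likelihood estimates go back to Silverman (1982), Cox and O'Sullivan (1990), and Gu and Qiu (1993). Shang and Cheng (2013) in regression, and Hao, Lin and Zhao (2020) for right-censored data, developed them into limit theorems in settings where the weight stays away from zero.

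The closest work on vanishing weights is that of Mou, Ding, Wainwright and Bartlett (2023), who estimate a linear functional of a regression function without overlap. They determine the local minimax risk up to a constant factor and attain it by undersmoothed kernel ridge regression. Their examples include the rate $n^{-3/(2+\gamma)}$ for a weight vanishing to order $\gamma>1$. The use of undersmoothed splines for linear functionals is due to Speckman (1979), and the description of the risk by a modulus of continuity is developed in Donoho (1994). Both ideas are used below.

In this article, we ask how well Gu's estimates recover $S(\eta_0)$ when (1.1) may be infinite. The smoothing parameter is $\kappa/n$ for an arbitrary fixed $\kappa>0$, whatever the pattern of entry, and $\eta_0$ is assumed to lie in the model space. There are three main findings.

1. Suppose that the at-risk probability grows linearly from zero and then stays away from zero up to $t_0$. The survival estimate is then asymptotically normal, and no estimate has a smaller local minimax risk. Apart from a common factor, the asymptotic variances are
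$$\frac{\log n}{2n}\ \ \text{(product-limit)},\qquad \frac{\log n}{(2m+1)n}\ \ \text{(penalty of order }m\ge2),\qquad \frac{2\log\log n}{n}\ \ \text{(analytic penalty)}.$$
Smoothing thus improves a survival estimate at first order, although even analyticity does not restore the root-$n$ rate (Theorems 5.2 and 5.3).

2. For splines with $m\ge2$, possibly with a linear covariate effect of positive information, the estimate attains the minimax rate for every design in which each age interval has some exposure. The rate is given by an explicit integral (Theorem 5.1).

3. For tensor-product cubic splines and a design density of order $t^\gamma$, the squared minimax rate is $n^{-3/4}$ for all $0\le\gamma<8/3$, the same as without truncation. It is slower for $\gamma\ge8/3$ (Theorem 5.4).

We know of no earlier sharp efficiency bound for a survival probability when (1.1) diverges. The analysis uses no conditions on eigenfunctions, and does not assume that the estimates stay near the truth.

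Section 2 sets up the estimates and the assumptions, and Section 3 introduces three examples. Section 4 contains the general theory: a linear approximation is analyzed in §4.1, the two estimates are compared with it in §4.2 and §4.3, and upper and lower bounds for the survival probability are derived in §4.4. Section 5 calculates the rates and constants in the examples. Section 6 collects some remarks.

## 2. Formulation and Preliminaries

### 2.1. Penalized likelihood estimation

Let age range over $[0,1]$, let $\mathcal U$ be a compact metric space, and fix $t_0\in(0,1]$ and $u_0\in\mathcal U$. The sampled subjects are independent. For each of them $(Z,C,U)$ has law $Q$, with $0\le Z<C\le1$. Given these variables, $T>Z$ has hazard $e^{\eta_0(t,U)}$ on $(Z,1]$.

The law $Q$ is unknown to the estimates, and is held fixed as $\eta_0$ varies. This is legitimate because any $Q$ is compatible with any bounded hazard when the population law of $(Z,C,U)$ is unspecified. We write $\mu f$ for the integral of $f$ against a measure $\mu$, and define the *design measure* $\nu_0$ by
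$$\nu_0f=E\int_Z^Cf(t,U)\,dt .$$

Let $\mathcal H$ be a Hilbert space of functions on $[0,1]\times\mathcal U$ that has a continuous reproducing kernel and contains $\eta_0$ and the constants. Let $J_\perp\subset\mathcal H$ be finite dimensional. Let $J(f)$ be the square norm of the projection of $f$ onto $\mathcal H\ominus J_\perp$, and let $R_J$ be the reproducing kernel of that subspace. Following Gu (1996), consider
$$-\frac1n\sum_{i=1}^n\Big\{\delta_i\eta(X_i,U_i)-\int_{Z_i}^{X_i}e^{\eta(t,U_i)}dt\Big\}+\frac\lambda2J(\eta). \tag{2.1}$$
Its minimizer in $\mathcal H$ is denoted by $\hat\eta$. The computable adaptive estimate $\hat\eta_n$ is its minimizer in
$$\mathcal H_n=J_\perp\oplus\mathrm{span}\{R_J((X_i,U_i),\cdot):\delta_i=1\}.$$
Throughout, $\lambda=\kappa/n$ with $\kappa>0$ fixed. The symbol $\hat S$ stands for either $S(\hat\eta)$ or $S(\hat\eta_n)$, and is defined arbitrarily when the minimizer does not exist.

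The relations $\lesssim$ and $\asymp$ mean inequality and equality up to constant factors. Unless $\eta_0$ is declared fixed, these relations and all $O_p$ and $o_p$ statements are uniform over $\eta_0$ in bounded subsets of $\mathcal H$.

### 2.2. Martingale structure

Define random measures by
$$N_if=\delta_if(X_i,U_i),\qquad A_if=\int_{Z_i}^{X_i}f(t,U_i)e^{\eta_0(t,U_i)}dt,\qquad M_i=N_i-A_i,$$
and let $N$, $A$, $M$ be their sums over $i$. The total masses of $N_i$ and $A_i$ are bounded. Put $\nu=EA_i$ and $V(f)=\nu f^2$. Since $\eta_0$ is bounded, $\nu\asymp\nu_0$.

The measure $A_i$ is the compensator of $N_i$. Hence, for bounded deterministic $f$,
$$EM_if=0,\qquad E(M_if)^2=V(f) \tag{2.2}$$
(Fleming and Harrington (1991), Chapter 2).

For a fixed Borel set $\Omega$, the variable $I_{[N(\Omega)=0]}e^{A(\Omega)}$ is the likelihood ratio for setting the hazard to zero on $\Omega$. It has mean one, so Markov's inequality gives
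$$P\{N(\Omega)=0,\ A(\Omega)>x\}\le e^{-x}. \tag{2.3}$$

### 2.3. Smoothness assumptions

The first assumption concerns $\mathcal H$ alone, and the second is identifiability.

**Assumption A.1.** For some $a\in(0,1)$, some $c<\infty$ and all $\epsilon>0$, the unit ball of $\mathcal H$ has an $\epsilon$-net in the supremum norm with at most $\exp(c\epsilon^{-a})$ elements.

**Assumption A.2.** If $f\in\mathcal H$ and $\nu_0f^2=0$, then $f=0$.

The analysis is carried out in the norm
$$\|f\|_n^2=nV(f)+\kappa J(f),$$
with inner product $\langle\cdot,\cdot\rangle_n$. By A.2, $V$ is positive definite on $J_\perp$, so
$$\|f\|_{\mathcal H}^2\lesssim(V+J)(f)\lesssim\|f\|_n^2. \tag{2.4}$$
For $x=(t,u)$, let
$$k_n(x)=\sup\{f(x)^2:\|f\|_n\le1\}.$$
This is the diagonal of the reproducing kernel for $\|\cdot\|_n$. It is bounded, by (2.4).

The derivative of $-\log S$ at $\eta_0$ is the measure $\pi$, and its norm is $\sigma_n$:
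$$\pi f=\int_0^{t_0}f(t,u_0)e^{\eta_0(t,u_0)}dt,\qquad \sigma_n=\sup\{\pi f:\|f\|_n\le1\}.$$
Let $g_n$ attain the supremum. Then $\|g_n\|_n=1$ and $\pi f=\sigma_n\langle g_n,f\rangle_n$. Taking $f$ constant shows that $\sigma_n\gtrsim n^{-1/2}$.

The last assumption controls the curvature of $S$. It is needed only in §4.4, and is verified for each example in Section 5.

**Assumption A.3.** $\pi k_n=o(\sigma_n)$.

## 3. Examples

Let $y(t)=Q(Z<t\le C)$ be the age marginal of the design measure. In all the examples we assume that
$$\int_Iy>0\quad\text{for every nondegenerate interval } I\subset[0,1]. \tag{3.1}$$

**Example 1.** *Splines with a linear covariate effect.* Let $\mathcal U\subset R^d$, where $d=0$ means that there is no covariate. For an integer $m\ge2$, take
$$\mathcal H=\{f=\alpha(t)+\beta'u:\alpha\in W_2^m[0,1],\ \beta\in R^d\},\qquad J(f)=\int_0^1(\alpha^{(m)})^2 .$$
Assume that the information for $\beta$ is positive, in the sense that $\nu_0f^2\gtrsim|\beta|^2$. Then
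$$V(f)\asymp\int_0^1\alpha^2y+|\beta|^2, \tag{3.2}$$
and A.2 follows from (3.1). A.1 holds with $a=1/m$ (Birman and Solomjak (1967)).

**Example 2.** *An analytic penalty.* Keep the covariate structure and the information condition of Example 1. Fix $\varrho>1$, let $\mathsf T_j$ be the Chebyshev polynomials, and take
$$\alpha(t)=\sum_{j\ge0}c_j\mathsf T_j(1-2t),\qquad J(f)=\sum_{j\ge1}\varrho^{2j}c_j^2<\infty .$$
Every function analytic on $[0,1]$ has this form for some $\varrho>1$. The space embeds continuously in that of Example 1, so A.1, A.2 and (3.2) hold. In this example we assume that $y(t)\asymp t$ on $(0,t_0]$.

**Example 3.** *Tensor-product cubic splines.* Let $\mathcal U=[0,1]$ and $\mathcal H=W_2^2\otimes W_2^2$. Let $J$ be the penalty in Example 3 of Gu (1996), with fixed positive weights and null space spanned by $1,t,u,tu$. Assume that $\nu_0$ has a density of order $y(t)$ on the square. This holds, for instance, if $U$ is independent of $(Z,C)$ and has a density bounded away from zero and infinity.

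A.2 follows from (3.1). In the supremum norm, the $j$th entropy number of the unit ball of the periodic version of $\mathcal H$ is $O(j^{-2}(\log j)^{5/2})$ (Belinsky (1998)). By extension to a larger periodic square, A.1 holds for every $a\in(1/2,1)$.

## 4. Asymptotic Theory

A.1 and A.2 are in force throughout this section.

### 4.1. Linear approximation

The following lemma takes the place of conditions on eigenvalues and eigenfunctions.

**Lemma 4.1.** *As $n\to\infty$, $\|k_n\|_\infty\to0$ and $\epsilon_n^2:=n\nu k_n^2\to0$.*

**Proof.** Let $\|f_n\|_n\le1$. By (2.4) and A.1, every subsequence has a further subsequence that converges weakly in $\mathcal H$ and uniformly. The limit $f$ satisfies $\nu_0f^2=0$, so $f=0$. This proves the first claim.

Let $\Omega$ be a Borel set and put $\mu=n\nu(\Omega)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the restriction map from $(\mathcal H,\|\cdot\|_n)$ to $L_2(\Omega,n\nu)$. Then $s_j\le1$ and $\sum_js_j^2=n\int_\Omega k_nd\nu$.

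The image of the unit ball contains a $j$-dimensional ball of radius $s_j$, and covering the latter takes at least $2^j$ balls of radius $s_j/2$. On the other hand, an $\epsilon$-net in the supremum norm is a $\mu^{1/2}\epsilon$-net in $L_2(\Omega,n\nu)$. So A.1 gives $j\lesssim(\mu^{1/2}/s_j)^a$, and
$$n\int_\Omega k_nd\nu\lesssim\sum_j\min(1,\mu j^{-2/a})\lesssim\mu^{a/2}.$$
For $\Omega=\{k_n>x\}$ the left side is at least $x\mu$. Hence $n\nu\{k_n>x\}\lesssim x^{-2/(2-a)}$. Since $a<1$,
$$\epsilon_n^2=2\int_0^{\|k_n\|_\infty}x\,n\nu\{k_n>x\}\,dx\lesssim\|k_n\|_\infty^{(2-2a)/(2-a)}\to0.\qquad\square$$

Define $\xi_i,\zeta\in\mathcal H$ by $\langle\xi_i,g\rangle_n=M_ig$ and $\langle\zeta,g\rangle_n=-\kappa J(\eta_0,g)$. The linear approximation is $\eta_1=\eta_0+f_1$, where $f_1=\sum_i\xi_i+\zeta$. Thus
$$\langle f_1,g\rangle_n=Mg-\kappa J(\eta_0,g),\qquad g\in\mathcal H. \tag{4.1}$$
Note that $\|\zeta\|_n\lesssim1$ and $\|\xi_i\|_n\le(N_i+A_i)k_n^{1/2}\lesssim1$.

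Put $F=|f_1|+k_n^{1/2}$ and $G=Fe^F$. If $\|f-f_1\|_n\le1$, then $|f|\le F$, so
$$|e^f-1|\le G,\qquad|e^f-1-f|\le G^2. \tag{4.2}$$
Finally, define an operator $D$ by $\langle Df,g\rangle_n=(A-n\nu)(fg)$. Operator norms below refer to $\|\cdot\|_n$.

**Lemma 4.2.** *One has $EG(x)^2\lesssim k_n(x)$. Moreover, $AG^4$, $\|D\|$ and $\|Df_1\|_n$ are all $o_p(1)$.*

**Proof.** Fix $x$. The variables $\xi_i(x)/k_n(x)^{1/2}$ are independent, centered and uniformly bounded. By (2.2), their variances sum to at most one. Bennett's inequality shows that their sum $W(x)$ has bounded exponential moments of each fixed order. For some constant $c$,
$$G(x)\lesssim k_n(x)^{1/2}e^{c|W(x)|},$$
which gives the first claim. The same bound holds with the $i$th term omitted from $W$, and the remaining sum is independent of $A_i$. Therefore $EA_iG^4\lesssim\nu k_n^2$ and $EAG^4\lesssim\epsilon_n^2$.

Define positive operators $B_i$ by $\langle B_if,g\rangle_n=A_i(fg)$, and put $D_i=B_i-EB_i$. Then $D=\sum_iD_i$. The Hilbert–Schmidt norm of $B_i$ is at most its trace $A_ik_n$. It follows that
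$$E\|D\|_{HS}^2=nE\|D_1\|_{HS}^2\lesssim\epsilon_n^2 .$$
This bounds $\|D\|$ and $\|D\zeta\|_n$. It remains to bound the three terms of
$$D\sum_j\xi_j=\sum_{i\ne j}D_i\xi_j+\sum_iB_i\xi_i-(EB_1)\sum_i\xi_i .$$

In the first term, summands with different unordered pairs $\{i,j\}$ are uncorrelated. Also $E\langle\xi_2,g\rangle_n^2\le\|g\|_n^2/n$. Its mean square norm is thus at most
$$2n^2E\|D_1\xi_2\|_n^2\le2nE\|D_1\|_{HS}^2\lesssim\epsilon_n^2.$$

For the second term, let $\|g\|_n\le1$. Then $Ag^2\le1+\|D\|$, and
$$\Big\langle\sum_iB_i\xi_i,g\Big\rangle_n^2\le(1+\|D\|)\sum_iA_i\xi_i^2 .$$
Here $A_i\xi_i^2\le\|\xi_i\|_n^2A_ik_n\lesssim(N_i+A_i)k_n^2$, so the last sum has mean $O(\epsilon_n^2)$.

The third term is $O_p(n^{-1/2})$, because $\|EB_1\|\le1/n$ and $E\|\sum_i\xi_i\|_n^2\lesssim n$. $\square$

### 4.2. Approximation error

Up to an additive constant, $n$ times (2.1) at $\eta_0+f$ equals
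$$\Psi(f)=-Mf+A(e^f-1-f)+\kappa J(\eta_0,f)+\frac\kappa2J(f).$$
Using (4.1), one finds that
$$\Psi(f_1+g)-\Psi(f_1)=\frac12\|g\|_n^2+\langle Df_1,g\rangle_n+\frac12\langle Dg,g\rangle_n+\int_0^1A\big\{g(e^{f_1+\theta g}-1-f_1-\theta g)\big\}d\theta .$$
For $\|g\|_n\le1$, (4.2) bounds the last term in absolute value by $(Ag^2)^{1/2}(AG^4)^{1/2}$. Lemma 4.2 now gives
$$\sup_{\|g\|_n\le1}\Big|\Psi(f_1+g)-\Psi(f_1)-\frac12\|g\|_n^2\Big|=o_p(1). \tag{4.3}$$

We apply the usual convexity argument (cf. Pollard (1991)). Let $\mathcal G$ be a closed subspace of $\mathcal H$, possibly random, that contains a point within $o_p(1)$ of $\eta_1$ in $\|\cdot\|_n$. The criterion is continuous and convex, so it attains its minimum on $\{\eta\in\mathcal G:\|\eta-\eta_1\|_n\le1\}$. By (4.3), the minimizer is within $o_p(1)$ of $\eta_1$.

With probability tending to one, this minimizer is interior to the ball, and hence minimizes the criterion on all of $\mathcal G$. It is unique when $\|D\|<1$, since strict convexity then follows from
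$$Ag^2+\kappa J(g)\ge(1-\|D\|)\|g\|_n^2 . \tag{4.4}$$
Taking $\mathcal G=\mathcal H$ gives the first theorem.

**Theorem 4.1.** *Under A.1 and A.2, $\hat\eta$ exists uniquely with probability tending to one, and $\|\hat\eta-\eta_1\|_n=o_p(1)$.*

### 4.3. Semiparametric adaptive estimate

The space $\mathcal H_n$ has few knots where few subjects are at risk. To see that it has enough, let $\mathcal Z$ be the set of functions in the unit ball of $\mathcal H$ that vanish at every $(X_i,U_i)$ with $\delta_i=1$.

**Lemma 4.3.** *One has $\sup_{g\in\mathcal Z}\|g\|_n=O_p(1)$ and $\sup_{g\in\mathcal Z}(\|g\|_\infty+A|g|)=o_p(1)$.*

**Proof.** For each $j\ge0$, take a $2^{-j}$-net as in A.1. If $g\in\mathcal Z$ is within $2^{-j}$ of the net element $g'$, then the set $\{|g'|>2^{-j}\}$ contains $\{|g|>2^{1-j}\}$ and contains no failure.

Apply (2.3) to these sets, for all net elements and all $j$. Outside an event of probability at most $\sum_j\exp\{-(K-c)2^{ja}\}$, we get $A\{|g|>2^{1-j}\}\le K2^{ja}$ for all $j$ and all $g\in\mathcal Z$. The probability bound tends to zero as $K\to\infty$. Since $\mathcal Z$ is uniformly bounded,
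$$\sup_{g\in\mathcal Z}\ \sup_{x>0}\ x^aA\{|g|>x\}=O_p(1).$$

Integration in $x$ gives $A|g|\le O_p(1)\|g\|_\infty^{1-a}$ uniformly on $\mathcal Z$. In particular $Ag^2=O_p(1)$, and (4.4) yields the first claim. Lemma 4.1 then gives $\|g\|_\infty=o_p(1)$ uniformly, and the bound on $A|g|$ gives the rest. $\square$

Let $z$ be the projection of $\hat\eta$ onto $\mathcal H\ominus\mathcal H_n$. It vanishes at the failures, and $J(\hat\eta,z)=J(z)=\|z\|_{\mathcal H}^2$. The derivative of (2.1) at $\hat\eta$ in the direction $z$ is zero. Using Theorem 4.1, (4.2) and $1+G\le2+G^4$, we obtain
$$\kappa\|z\|_{\mathcal H}^2=-A(ze^{\hat\eta-\eta_0})\le2A|z|+\|z\|_\infty AG^4=o_p(1)\|z\|_{\mathcal H},$$
where the last step uses Lemmas 4.2 and 4.3.

Thus $\|z\|_{\mathcal H}=o_p(1)$, and Lemma 4.3 gives $\|z\|_n=o_p(1)$. The point $\hat\eta-z\in\mathcal H_n$ is therefore within $o_p(1)$ of $\eta_1$, and the argument of §4.2 applies with $\mathcal G=\mathcal H_n$.

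**Theorem 4.2.** *Under A.1 and A.2, $\hat\eta_n$ exists uniquely with probability tending to one, and $\|\hat\eta_n-\eta_1\|_n=o_p(1)$.*

### 4.4. Survival probabilities

Now assume A.3, and let $\hat f$ be $\hat\eta-\eta_0$ or $\hat\eta_n-\eta_0$. Lemma 4.2 gives $\pi G^2=O_p(\pi k_n)=o_p(\sigma_n)$. By (4.2) and Theorems 4.1 and 4.2,
$$\log S(\eta_0)-\log\hat S=\pi(e^{\hat f}-1)=\pi f_1+o_p(\sigma_n).$$
Here $\pi f_1=\sigma_n\langle g_n,f_1\rangle_n$, and $\sigma_n\to0$ by Lemma 4.1. So (4.1) yields
$$\frac{\hat S-S(\eta_0)}{S(\eta_0)\sigma_n}=-Mg_n+\kappa J(\eta_0,g_n)+o_p(1). \tag{4.5}$$

The term $Mg_n$ is a sum of independent centered variables that tend to zero uniformly. Its variance is $nV(g_n)=1-\kappa J(g_n)$. The bias term is $O(J(g_n)^{1/2})$. Chebyshev's inequality and Lindeberg's theorem give the following result.

**Theorem 4.3.** *Under A.1–A.3, $\hat S-S(\eta_0)=O_p(\sigma_n)$, uniformly on bounded subsets of $\mathcal H$. Along any bounded sequence of true log hazards for which $J(g_n)\to0$, the left side of (4.5) converges in law to $N(0,1)$.*

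A standard error can be computed from the Hessian of (2.1), as in Du and Gu (2006). With $\hat f=\hat\eta_n-\eta_0$, define
$$\hat\sigma_n^2=\sup_{0\ne g\in\mathcal H_n}\frac{\{\pi(ge^{\hat f})\}^2}{A(g^2e^{\hat f})+\kappa J(g)},$$
an expression from which $\eta_0$ cancels.

By (4.2) and $|g|\le\|g\|_nG$, we have $|\pi(ge^{\hat f})-\pi g|\le\|g\|_n\pi G^2$. Likewise, the denominator differs from $\|g\|_n^2$ by at most $\|D\|\|g\|_n^2+\|g\|_nA(|g|G^2)=o_p(1)\|g\|_n^2$. If $J(g_n)\to0$, then $\|g_n\|_{\mathcal H}\to0$ by (2.4). Lemma 4.3 then puts $g_n$ within $o_p(1)$ of $\mathcal H_n$ in $\|\cdot\|_n$. Consequently,
$$J(g_n)\to0\quad\text{implies}\quad\hat\sigma_n/\sigma_n\to1\ \text{in probability.} \tag{4.6}$$

We turn to lower bounds. A *loss* will mean a bounded continuous function $l\ge0$ that is a nondecreasing function of $|x|$. Let $\mathcal N$ be a standard normal variable. Infima below are over all estimates $S^*$.

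**Theorem 4.4.** *Assume A.1–A.3. Fix $\eta_0\in\mathcal H$ and $r>0$, and calculate $\sigma_n$ and $g_n$ at $\eta_0$. There is a $c>0$ such that*
$$\liminf_n\ \inf_{S^*}\sup_{\|\eta-\eta_0\|_{\mathcal H}\le r}P_\eta\{|S^*-S(\eta)|\ge c\sigma_n\}\ge\frac14 .$$
*If $J(g_n)\to0$, then for every loss $l$,*
$$\liminf_n\ \inf_{S^*}\sup_{\|\eta-\eta_0\|_{\mathcal H}\le r}E_\eta\,l\Big(\frac{S^*-S(\eta)}{S(\eta_0)\sigma_n}\Big)\ge El(\mathcal N).$$

**Proof.** Consider the alternatives $\eta_0+\theta g_n$. Since $\pi g_n^2\le\pi k_n=o(\sigma_n)$,
$$S(\eta_0+\theta g_n)=S(\eta_0)\{1-\theta\sigma_n+o(\sigma_n)\}. \tag{4.7}$$
The log likelihood ratio against $\eta_0$ is $\theta Mg_n-A(e^{\theta g_n}-1-\theta g_n)$. As $\|g_n\|_\infty\to0$, the Kullback–Leibler divergence is at most $\theta^2/2+o(1)$.

By (2.4), some fixed $\theta\in(0,1]$ keeps the alternative in the ball. Pinsker's inequality bounds the total variation distance by $1/2+o(1)$. The two-point testing bound and (4.7) give the first claim.

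If $J(g_n)\to0$, then $\|g_n\|_{\mathcal H}\to0$, so every fixed $\theta$ is eventually admissible. Also $Ag_n^2=nV(g_n)+\langle Dg_n,g_n\rangle_n\to1$ in probability. The log likelihood ratio is then $\theta Mg_n-\theta^2/2+o_p(1)$, with $Mg_n\to N(0,1)$ in law. For such experiments the Hájek–Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that any estimates $\theta_n^*$ satisfy
$$\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}E_\theta\, l(\theta_n^*-\theta)\ge El(\mathcal N).$$
The second claim follows from (4.7) and the uniform continuity of $l$. $\square$

In the examples, the order of $\sigma_n$ is the same throughout any ball of $\mathcal H$. Theorems 4.3 and 4.4 then say that $\sigma_n$ is the minimax rate in probability on every ball, and that $\hat S$ attains it. This is what *minimax rate* means below.

## 5. More on Examples

**Example 1.** *Splines with a linear covariate effect* (continued). The rate is governed by a local bandwidth. For an interval $I$, let
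$$\Phi(I)=\min\Big\{\int_Ip^2y:\ p\text{ is a monic polynomial of degree }m-1\Big\}.$$
The minimizer is an orthogonal polynomial, so it has $m-1$ simple zeros inside $I$.

Put $I(s,h)=[s-h,s+h]\cap[0,1]$. By (3.1), the function $h\mapsto h\Phi(I(s,h))$ increases strictly and continuously from zero to infinity. For $q>0$, let $h_q(s)$ be the smaller of $1$ and the root $h$ of
$$qh\,\Phi(I(s,h))=1 .$$
Define
$$\tau_q^2=\int_0^{t_0}h_q(s)^{2m}ds,\qquad[\alpha]_q^2=q\int_0^1\alpha^2y+\int_0^1\alpha^2+\int_0^1(\alpha^{(m)})^2 .$$

The inclusion $I(s,h)\subset I(s',h+|s-s'|)$ shows that $h_q$ is Lipschitz with constant one. As $q\to\infty$ it tends to zero pointwise, hence uniformly. Since $y\le1$, we also have $h_q^{2m}\gtrsim\min(1,1/q)$.

**Lemma 5.1.** *Under (3.1), the following hold uniformly in $q>0$.*

(a) *$\alpha(s)^2\lesssim h_q(s)^{2m-1}[\alpha]_q^2$ for all $s\in[0,1]$ and $\alpha\in W_2^m$.*

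(b) *$\int_0^{t_0}|\alpha|\lesssim\tau_q[\alpha]_q$ for all $\alpha\in W_2^m$.*

(c) *$\int_0^{t_0}\alpha\gtrsim\tau_q[\alpha]_q$ for some nonzero $\alpha\ge0$ in $W_2^m$.*

**Proof.** For bounded $q$, we have $h_q\asymp1$ and $[\cdot]_q$ is equivalent to the Sobolev norm, so the claims are immediate. Assume therefore that $\sup h_q<t_0$.

Fix $s$, and write $h=h_q(s)$, $I=I(s,h)$ and $e(I)=q\int_I\alpha^2y+\int_I(\alpha^{(m)})^2$. Let $p$ attain $\Phi(I)$, with zeros $z_1,\dots,z_{m-1}$. Let $P$ be the polynomial of degree less than $m$ that interpolates $\alpha$ at these zeros and at an endpoint $z_0$ of $I$. Newton's formula gives
$$\alpha(t)-P(t)=p(t)\{\alpha[z_1,\dots,z_{m-1},t]-\alpha[z_1,\dots,z_{m-1},z_0]\}.$$
For $t\in I$, each divided difference is a value of $\alpha^{(m-1)}/(m-1)!$ on $I$. Hence $(\alpha-P)^2\le2h\,p^2e(I)$ on $I$. Since $qh\Phi(I)=1$,
$$\max_I(\alpha-P)^2\lesssim h^{2m-1}e(I),\qquad q\int_IP^2y\le6e(I).$$

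Let $z$ be a complex number and $z^*$ its nearest point in $I$. For $t\in I$,
$$\frac{|t-z|}{\max_{x\in I}|x-z|}\ge\frac{\max(|t-z^*|,|z-z^*|)}{|I|+|z-z^*|}\ge\frac{|t-z^*|}{2|I|}.$$
Apply this to each zero of $P$. If $P$ has degree less than $m-1$, insert further factors $|t-z_0|/(2|I|)\le1$. This gives a monic $p^*$ of degree $m-1$ such that $|P|\ge(4h)^{1-m}|p^*|\max_I|P|$ on $I$. Thus $q\int_IP^2y\gtrsim h^{1-2m}\max_IP^2$, and
$$\max_I\alpha^2\lesssim h^{2m-1}e(I). \tag{5.1}$$
This proves (a).

Choose a minimal finite cover of $[0,t_0]$ by intervals $(s_j-h_j,s_j+h_j)$, with $s_j\in[0,t_0]$ and $h_j=h_q(s_j)$. No point lies in more than two of them. We have $h_q\le2h_j$ on the $j$th interval and $h_q\ge h_j/2$ on its middle half. That half meets $[0,t_0]$ in length at least $h_j/2$. Hence $\sum_jh_j^{2m+1}\asymp\tau_q^2$. With $I_j=I(s_j,h_j)$, (5.1) gives
$$\int_0^{t_0}|\alpha|\lesssim\sum_jh_j^{m+1/2}e(I_j)^{1/2}\lesssim\tau_q[\alpha]_q,$$
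which is (b).

Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let $p_j$ attain $\Phi(I_j)$, and put
$$\alpha_j(t)=h_j^2\,p_j(t)^2\chi((t-s_j)/h_j).$$
Then $|\alpha_j|\lesssim h_j^{2m}$, $|\alpha_j^{(m)}|\lesssim h_j^m$, and $q\int\alpha_j^2y\lesssim h_j^{2m+2}q\Phi(I_j)=h_j^{2m+1}$. So $[\alpha_j]_q^2\lesssim h_j^{2m+1}$. Because $p_j$ is monic, $\int_0^{t_0}\alpha_j\gtrsim h_j^{2m+1}$. The supports overlap at most twice, so $\alpha=\sum_j\alpha_j$ satisfies (c). $\square$

By (2.4) and (3.2), $\|f\|_n^2\asymp[\alpha]_n^2+n|\beta|^2$. Since $\tau_n^2\gtrsim1/n$, parts (b) and (c) give $\sigma_n\asymp\tau_n$. Part (a) and Hölder's inequality give
$$\pi k_n\lesssim\int_0^{t_0}h_n^{2m-1}\le\tau_n^{2-1/m}=o(\tau_n),$$
which is A.3.

Suppose in particular that $y(t)\asymp t^\gamma$ on $(0,t_0]$, with $\gamma\ge0$. Then $\Phi(I(s,h))\asymp h^{2m-1}(s+h)^\gamma$ for $s,h\le t_0$. For $q\ge2$, it follows that $h_q(s)^{2m}\asymp q^{-1}(s+q^{-1/(2m+\gamma)})^{-\gamma}$, and so
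$$\tau_q^2\asymp\begin{cases}q^{-1},&\gamma<1,\\ q^{-1}\log q,&\gamma=1,\\ q^{-(2m+1)/(2m+\gamma)},&\gamma>1.\end{cases} \tag{5.2}$$

**Theorem 5.1.** *In Example 1, for every design satisfying (3.1) and the information condition, the minimax rate for $S(\eta_0)$ is $\tau_n$. Both $S(\hat\eta)$ and $S(\hat\eta_n)$ attain it. When $y(t)\asymp t^\gamma$ on $(0,t_0]$, its square is given by (5.2) with $q=n$.*

For $\gamma=1$ the constant can be identified. The calculation uses two properties, which hold here with $L_n=\log n/(2m+1)$.

(P.1) For some $b_n$ with $\log(1/b_n)\sim L_n$, one has $\int_0^{b_n}|\alpha|\lesssim n^{-1/2}\|f\|_n$ for all $f=\alpha+\beta'u$ in $\mathcal H$.

(P.2) For some $b_n'$ with $\log(1/b_n')\sim L_n$, there are $\alpha_n\in\mathcal H$ such that $J(\alpha_n)=O(n)$ and $(t+b_n')\alpha_n(t)\to1$ uniformly on $[0,1]$.

Indeed, take $b_n=b_n'=n^{-1/(2m+1)}$. Then $h_n\lesssim b_n$ on $[0,b_n]$, so (P.1) follows from Lemma 5.1(a). For (P.2), take $\alpha_n(t)=1/(t+b_n)$.

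**Example 2.** *An analytic penalty* (continued). We verify A.3, and then (P.1) and (P.2) with $L_n=2\log\log n$.

Let $\|f\|_n\le1$, and let $P$ be the Chebyshev series of $\alpha$ truncated at degree $K=\lceil\log n/\log\varrho\rceil$. Then $\|\alpha-P\|_\infty\lesssim1/n$, and $\int_0^{t_0}P^2t\,dt\lesssim1/n$. By Markov's inequality for derivatives of polynomials, $|P|$ is at least half its maximum over $[0,t_0]$ on a subinterval of length $t_0/(4K^2)$. Consequently,
$$\max_{[0,t_0]}|\alpha|\lesssim K^2n^{-1/2}.$$
This gives $\pi k_n\lesssim K^4/n=o(n^{-1/2})$, which implies A.3. It also gives (P.1) with $b_n=K^{-2}$.

For (P.2), let $k=\lfloor\log n/(3\log\varrho)\rfloor$ and $b_n'=(\log k/k)^2$, and take
$$\alpha_n(t)=\frac1{t+b_n'}\Big\{1-\frac{\mathsf T_k(1-2t)}{\mathsf T_k(1+2b_n')}\Big\}.$$
This is a polynomial of degree $k-1$. The braces tend to one uniformly on $[0,1]$, because $\mathsf T_k(1+2b_n')\ge1+2b_n'k^2\to\infty$. The Chebyshev coefficients of $\alpha_n$ are at most $4/b_n'$ in absolute value. Hence $J(\alpha_n)\lesssim\varrho^{2k}/b_n'^2=o(n)$.

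**Examples 1 and 2.** *Efficiency.* Fix $\eta_0$. Let $w(t)=E\{I_{[Z<t\le X]}e^{\eta_0(t,U)}\}$ be the subdensity of the observed failure ages, and suppose that
$$y(t)\asymp t\ \text{ on }(0,t_0],\qquad w(t)/t\to\omega\in(0,\infty)\ \text{ as }t\downarrow0 . \tag{5.3}$$
With no covariate, this holds for instance if $Z$ has a density that is continuous and positive at zero and nobody is censored before $t_0$. Put
$$v=e^{2\eta_0(0,u_0)}/\omega .$$

Let $\|f\|_n\le1$ and fix $\epsilon\in(0,t_0)$. By (3.2) and (P.1), the contributions to $\pi f$ from $\beta$, and from $\alpha$ on $[0,b_n]\cup[\epsilon,t_0]$, are $O(n^{-1/2})$. Since $\int_0^\epsilon w\lesssim\epsilon^2$, the triangle inequality in $L_2(\nu)$ gives
$$\Big(\int_0^\epsilon\alpha^2w\Big)^{1/2}\le(1+c\epsilon)n^{-1/2},$$
with $c$ free of $\epsilon$. Also $\int_{b_n}^\epsilon e^{2\eta_0(t,u_0)}w(t)^{-1}dt\sim vL_n$. Apply the Cauchy–Schwarz inequality on $[b_n,\epsilon]$, and let $n\to\infty$ and then $\epsilon\to0$. The result is $\sigma_n^2\le(1+o(1))vL_n/n$.

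Conversely, (P.2) gives $\pi\alpha_n\sim e^{\eta_0(0,u_0)}L_n$ and $\|\alpha_n\|_n^2\sim\omega nL_n$. The unit vector $\bar\alpha_n=\alpha_n/\|\alpha_n\|_n$ thus attains the upper bound asymptotically. Hence $\langle g_n,\bar\alpha_n\rangle_n\to1$, so $\|g_n-\bar\alpha_n\|_n\to0$. As $J(\bar\alpha_n)=O(1/L_n)$, we conclude that
$$\sigma_n^2\sim vL_n/n,\qquad J(g_n)\to0 . \tag{5.4}$$

If $\eta_0$ is replaced by a sequence converging to it in $\mathcal H$, then $w$ and $e^{\eta_0}$ change by factors tending uniformly to one. So (5.4) holds along that sequence, with the same $v$. Theorems 4.3 and 4.4, together with (4.6), now give the main result.

**Theorem 5.2.** *In Example 1 or Example 2, fix $\eta_0\in\mathcal H$ and assume (5.3). Let*
$$s_n^2=S(\eta_0)^2\,v\,\frac{L_n}{n},\qquad L_n=\begin{cases}\log n/(2m+1)&\text{in Example 1},\\ 2\log\log n&\text{in Example 2}.\end{cases}$$
*For both estimates and every $\kappa>0$, $\{\hat S-S(\eta_0)\}/s_n\to N(0,1)$ in law. The same holds with $s_n$ replaced by $\hat S\hat\sigma_n$. For every loss $l$,*
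$$\lim_{r\downarrow0}\limsup_n\sup_{\|\eta-\eta_0\|_{\mathcal H}\le r}E_\eta\,l\Big(\frac{\hat S-S(\eta)}{s_n}\Big)=El(\mathcal N)=\lim_{r\downarrow0}\liminf_n\inf_{S^*}\sup_{\|\eta-\eta_0\|_{\mathcal H}\le r}E_\eta\,l\Big(\frac{S^*-S(\eta)}{s_n}\Big).$$

The corresponding limit for the product-limit estimate $S_{PL}$ is a martingale calculation, included for the sake of comparison.

**Theorem 5.3.** *In the setting of Theorem 5.2 with no covariate,*
$$(n/\log n)^{1/2}\{S_{PL}-S(\eta_0)\}\to N\big(0,\ S(\eta_0)^2v/2\big)\quad\text{in law.}$$
*The ratio of its asymptotic variance to that of $\hat S$ is therefore $(2m+1)/2$ in Example 1, and tends to infinity in Example 2.*

**Proof.** The number $Y(t)$ at risk is binomial with mean $\mu(t)=nw(t)e^{-\eta_0(t)}\asymp nt$. Read $1/Y$ as zero when $Y=0$. Splitting according to whether $Y\ge\mu/2$, and using $P(Y<\mu/2)\le e^{-\mu/8}$, gives
$$E\{Y(1/Y-1/\mu)^2\}\lesssim\mu^{-2},\qquad E(1/Y)\lesssim\mu^{-1}. \tag{5.5}$$

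Let $c_n=n^{-1/2}(\log n)^{-1/4}$. The expected number of failures before $c_n$ is $O(nc_n^2)=o(1)$. The cumulative hazard up to $c_n$ is $o(n^{-1/2})$, and so is $\int_{c_n}^{t_0}P(Y=0)dt$. The error of the Nelson–Aalen estimate is therefore $\int_{c_n}^{t_0}dM/Y+o_p(n^{-1/2})$.

By (5.5) and the martingale isometry, replacing $1/Y$ by $1/\mu$ makes an error of mean square $O(n^{-2}c_n^{-1})=o(1/n)$. The integral $\int_{c_n}^{t_0}dM/\mu$ is a sum of independent centered terms, each $O(n^{-1}c_n^{-1})=o((\log n/n)^{1/2})$. Its variance is
$$\frac1n\int_{c_n}^{t_0}\frac{e^{2\eta_0}}{w}\sim\frac{v\log n}{2n},$$
so Lindeberg's theorem applies.

Finally, $|\prod(1-x_i)-\prod e^{-x_i}|\le\sum x_i^2$ for $x_i\in[0,1]$. By (5.5), the squared Nelson–Aalen jumps in $(c_n,t_0]$ have expected sum $O(\log n/n)$. The delta method completes the proof. $\square$

**Example 3.** *Tensor-product cubic splines* (continued). Here $m=2$ in Lemma 5.1, and
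$$\|f\|_n^2\asymp n\iint f^2y\,dt\,du+\|f\|_{W_2^2\otimes W_2^2}^2 .$$
Extend $f$ in $u$ to a circle of length $2\pi$, by a linear operator that preserves constants and is bounded in both $L_2$ and $W_2^2$. Expand the extension in a real Fourier series about $u_0$. Let $\alpha_j(t)$ be the coefficient of $\cos\{(j-1)(u-u_0)\}$, $j\ge1$. Then
$$f(t,u_0)=\sum_j\alpha_j(t),\qquad\sum_jj^4[\alpha_j]_{n/j^4}^2\lesssim\|f\|_n^2 .$$
Conversely, any cosine series for which the second sum is finite restricts to an $f\in\mathcal H$ with $\|f\|_n^2$ bounded by a multiple of that sum.

It follows that
$$\sigma_n^2\asymp\sum_{j\ge1}j^{-4}\tau_{n/j^4}^2 . \tag{5.6}$$
The upper bound comes from Lemma 5.1(b) and the Cauchy–Schwarz inequality. For the lower bound, use the functions of Lemma 5.1(c), scaled so that $[\alpha_j]_{n/j^4}=j^{-4}\tau_{n/j^4}$.

Similarly, Lemma 5.1(a) gives $k_n(t,u_0)\lesssim\sum_jj^{-4}h_{n/j^4}(t)^3$. Two applications of Hölder's inequality yield
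$$\pi k_n\lesssim\sum_jj^{-4}\tau_{n/j^4}^{3/2}\lesssim\sigma_n^{3/2},$$
so A.3 holds.

Let $y(t)\asymp t^\gamma$ on $(0,t_0]$. The terms of (5.6) with $j>n^{1/4}$ sum to order $n^{-3/4}$. For $\gamma>1$, (5.2) shows that the other terms sum to order
$$n^{-5/(4+\gamma)}\sum_{j\le n^{1/4}}j^{-4+20/(4+\gamma)} .$$
The exponent of $j$ equals $-1$ at $\gamma=8/3$. For $\gamma\le1$, the terms are at most a multiple of those for $\gamma=2$. Summing in each case gives the last theorem.

**Theorem 5.4.** *In Example 3, for every $u_0\in[0,1]$, the squared minimax rate for $S(\eta_0)$ is (5.6), and both estimates attain the rate. If $y(t)\asymp t^\gamma$ on $(0,t_0]$, then*
$$\sigma_n^2\asymp\begin{cases}n^{-3/4},&0\le\gamma<8/3,\\ n^{-3/4}\log n,&\gamma=8/3,\\ n^{-5/(4+\gamma)},&\gamma>8/3.\end{cases}$$

In the proportional hazard submodel of Example 3, the coefficients $\alpha_j$ with $j\ge2$ are constants. The same calculation gives
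$$\sigma_n^2\asymp\tau_n^2+\sum_{j\ge2}(n+j^4)^{-1}\asymp\tau_n^2+n^{-3/4},\qquad \pi k_n\lesssim\tau_n^{3/2}+n^{-3/4}=o(\sigma_n).$$
Among the designs $y\asymp t^\gamma$, assuming proportional hazards therefore improves the rate only at $\gamma=8/3$, where it removes the logarithm.

## 6. Remarks

The constants in Theorems 5.2 and 5.3 have a simple reading. Under (5.3), each unit of $\log t$ near the origin adds $v/n$ to the variance of the cumulative hazard estimate. The product-limit estimate pays for all ages down to the first failure, near $n^{-1/2}$. The spline pays down to $n^{-1/(2m+1)}$ and the analytic estimate down to $(\log n)^{-2}$, and both extrapolate from there. The weight $\kappa$ moves these ages too little to affect the leading term. Since $L_n$ grows slowly, $\kappa$ may still matter at practical sample sizes.

Knowing the population law of entry and censoring does not lower the bound of Theorem 5.2 in Example 1, when there is no covariate and $Z$ has a bounded density. With that law fixed, the law in the sample satisfies
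$$dQ_\eta/dQ\propto\exp\Big\{\int_z^1(e^\eta-e^{\eta_0})dt\Big\}.$$
The proof of Theorem 4.4 works equally with $\bar\alpha_n$ in place of $g_n$. Along $\eta_0+\theta\bar\alpha_n$, the exponent above tends to zero uniformly and is $O((nL_n)^{-1/2}|\log z|)$. The squared Hellinger distance between $Q_\eta$ and $Q$ is thus $o(1/n)$. The laws of the whole sample differ by $o(1)$ in total variation, and the bound is unchanged.

The smoothness of $\eta_0$ is treated as known, and no adaptation to $m$ or $\varrho$ is claimed. The case $m=1$ lies just outside A.1. Theorems 4.1 and 4.2 cover the tensor-product model under any design satisfying A.2, but A.3 has been verified for that model only when the design density is comparable across covariate values.
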